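# A Short Proof of the Phase Test for Learning the Topology of a Loopy Power Grid

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The lines of a power grid can be inferred from ambient fluctuations of its voltage angles. The guarantee for this rests on a theorem of Talukdar, Deka, Lundstrom, Chertkov and Salapaka: the Wiener filter between two buses at distance two has phase $-\pi$ at every frequency. This paper gives a short, self-contained proof. We expand the estimation error in the orthogonal basis formed by the nodal disturbances and read off one coefficient. No inverse spectral matrix, block factorization or previously derived filter formula is used. The proof covers arbitrary grids and colored disturbances. The same expansion gives the sparsity of the filter, the generic converse of the theorem, and exact recovery of the topology.

## 1. INTRODUCTION

Grid operators need to know which lines are in service, and often have better measurements at buses than on lines. One approach is to estimate the voltage angle at each bus from the angles at all other buses, and to record which buses the optimal estimator uses. This finds the neighbors of a bus, but it also finds the buses two hops away. Talukdar et al. [1, Theorem 4.1] showed that the latter can be recognized by their frequency response, which is always a negative real number. Our aim is to derive this fact as directly as possible.

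### 1.1 Prior Work

The original paper [1] outlines the proof. Two routes to a full proof appear in the literature.

The first starts from the decomposition of the Wiener filter into child, parent and spouse terms, due to Materassi and Salapaka [2, Theorem 29]. The transfer functions of the network are substituted into each term, and the spouse term is found to be negative. This is carried out in [3] for consensus networks and in [4, Theorems 2 and 3] for a class that includes the swing equations.

The second route is the shortest we know of, and is indicated by Doddi et al. [5, after Lemma 2.1]. For the network model $\Theta=H\Theta+E$, it has three steps:

1. Invert the spectral matrix to get $\Phi_\theta^{-1}=(I-H)^*\Phi_e^{-1}(I-H)$.
2. Use a block factorization, as in [2, Lemma 25], to get $W_{ji}=-[\Phi_\theta^{-1}]_{ji}/[\Phi_\theta^{-1}]_{jj}$.
3. Expand the matrix product and cancel the nodal dynamics between $H$ and $\Phi_e$.

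The use of the inverse spectral matrix to define a graph goes back at least to Dahlhaus [6]. Static sign rules for power grids are given in [7, 8]. In spatial statistics, the corresponding computation converts a simultaneous autoregression into a conditional one [9, 10].

### 1.2 Contribution

We replace these three steps by one orthogonal expansion. The estimation error at bus $j$ is uncorrelated with every other angle. Its correlation with a disturbance can therefore be read from the $\theta_j$ term of the corresponding swing equation. Since the disturbances form an orthogonal basis, these correlations determine the error, and hence the filter.

The contribution is the derivation. The second route is already short, and both routes reach the same filter formula as we do. What we remove is the matrix inversion, the block factorization and the passage to $(H,E)$ and back. Our tools are classical. In particular, treating an interpolation error as a vector orthogonal to all coordinates but one goes back to Kolmogorov [11], and spans of the noise processes are also used in [2, Lemma 28].

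Sections 2 and 3 set up the model and the filter. Section 4 proves the theorem and its consequences for topology learning. Section 5 works out two examples, and Section 6 concludes.

## 2. MATHEMATICAL FORMULATION

### 2.1 Swing Equations

The grid is a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ on $N\ge2$ buses, and $\mathcal N_k$ is the set of neighbors of bus $k$. A line $(k,l)$ has susceptance $b_{kl}=b_{lk}>0$. We put $b_{kl}=0$ for all other pairs, and $B_k=\sum_l b_{kl}$. Distinct buses are **strict two-hop neighbors** if they are not adjacent but have a common neighbor.

We use the same symbol for a signal and its transform. The discretized swing equations of [1] relate the angles $\theta_k$ to the disturbances $p_k$ by

$$p_k=S_k\,\theta_k-\sum_{l\in\mathcal N_k}b_{kl}\,\theta_l,\qquad k\in\mathcal V, \tag{1}$$

where

$$S_k(z)=\frac{M_k}{t_s^2}(z-1)^2+\frac{D_k}{t_s}(z-1)+B_k. \tag{2}$$

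Here $M_k$ is the inertia, $D_k$ the damping and $t_s$ the sampling period. We abbreviate (1) as $p=A(z)\theta$. Throughout, $z=e^{\iota\omega}$ with $\omega\in[-\pi,\pi]$.

We take **well posed** to mean that $\det A(z)$ is not identically zero. This is the almost-everywhere invertibility assumed in [3, 4], and it is implied by the stronger definition in [2]. Call $\omega$ *singular* if $\det A(e^{\iota\omega})=0$, and *regular* otherwise. Since $\det A$ is a polynomial, there are finitely many singular frequencies. They cannot be ignored: $A(1)$ is the weighted Laplacian of $\mathcal G$, so $\omega=0$ is always one of them.

### 2.2 Ambient Disturbances

The disturbances are zero-mean, wide-sense stationary, and uncorrelated between distinct buses. They may be correlated in time. The model is **topologically detectable** if the power spectral density $\phi_k(\omega)$ of each $p_k$ is finite and positive at every frequency, as in [1, Section 2.2].

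At a regular frequency, the spectral matrix $\Phi_\theta$ of the angles is the Hermitian matrix determined by

$$A\,\Phi_\theta\,A^*=\operatorname{diag}(\phi_1,\dots,\phi_N). \tag{3}$$

At a singular frequency $\Phi_\theta$ is undefined, and a frequency response is understood, as usual, to be its limiting value. For this purpose only, we take the $\phi_k$ to be continuous at the singular frequencies. This is automatic for the rational spectra of [2].

## 3. THE WIENER FILTER AT ONE FREQUENCY

Fix a regular frequency. Consider the $N$-dimensional space of formal complex linear combinations of $\theta_1,\dots,\theta_N$, and let

$$\Big\langle\sum_l u_l\theta_l,\ \sum_m v_m\theta_m\Big\rangle=\sum_{l,m}u_l\,\overline{v_m}\,[\Phi_\theta]_{lm}$$

be their cross spectral density. By (1), each $p_k$ belongs to this space. By (3), the $p_k$ are pairwise orthogonal, with $\langle p_k,p_k\rangle=\phi_k>0$. As there are $N$ of them, **the disturbances form an orthogonal basis**, and $\langle\cdot,\cdot\rangle$ is positive definite.

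The non-causal **Wiener filter** $(W_{jl})_{l\neq j}$ estimates $\theta_j$ from the vector $\theta_{\bar j}$ of the other angles. It is defined by the normal equations $W_j\Phi_{\theta_{\bar j}}=\Phi_{\theta_j\theta_{\bar j}}$, as in [1, Eq. (6)]. These equations say that the error

$$\varepsilon=\theta_j-\sum_{l\ne j}W_{jl}\,\theta_l\qquad\text{satisfies}\qquad\langle\varepsilon,\theta_l\rangle=0\quad\text{for all } l\neq j. \tag{4}$$

## 4. THE PHASE TEST

**THEOREM 4.1** (Talukdar et al. [1]). *Consider well posed and topologically detectable swing equations on $\mathcal G$. If $i$ and $j$ are strict two-hop neighbors, then $W_{ji}(e^{\iota\omega})$ is real and strictly negative for all $\omega\in[-\pi,\pi]$. That is, its phase is $-\pi$ at every frequency.*

**Proof.** Let $\omega$ be regular. The coefficient of $\theta_j$ in $\varepsilon$ is $1$, so $\sigma:=\langle\varepsilon,\varepsilon\rangle>0$. By (4), $\langle\varepsilon,\theta_j\rangle=\sigma$, and pairing $\varepsilon$ with (1) leaves only the $\theta_j$ term:

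$$\langle\varepsilon,p_j\rangle=\sigma\overline{S_j},\qquad\langle\varepsilon,p_k\rangle=-\sigma b_{kj}\quad(k\ne j).$$

The expansion of $\varepsilon$ in the orthogonal basis $(p_k)$ is therefore

$$\varepsilon=\sigma\Big(\frac{\overline{S_j}}{\phi_j}\,p_j-\sum_{k\in\mathcal N_j}\frac{b_{kj}}{\phi_k}\,p_k\Big). \tag{5}$$

Compare the coefficients of $\theta_i$. On the left it is $-W_{ji}$. Since $i\notin\mathcal N_j\cup\{j\}$, the angle $\theta_i$ is absent from $p_j$, and it has coefficient $-b_{ki}$ in $p_k$ for each $k\in\mathcal N_j$. Hence

$$W_{ji}=-\sigma\sum_{k\in\mathcal N_i\cap\mathcal N_j}\frac{b_{kj}\,b_{ki}}{\phi_k}<0. \tag{6}$$

To reach the singular frequencies, compare the coefficients of $\theta_j$ in (5). This gives

$$\frac1\sigma=\frac{|S_j|^2}{\phi_j}+\sum_{k\in\mathcal N_j}\frac{b_{kj}^2}{\phi_k}. \tag{7}$$

The right side is continuous and positive at each singular frequency. So $\sigma$ has a finite positive limit there, and (6) remains valid. ∎

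**Remark.** Equation (5) also explains the sign. Each swing equation containing $\theta_j$ can be solved for $\theta_j$, with its disturbance dropped, to give a local estimate. By (5) and (7), the Wiener estimate is the inverse-variance weighted average of these local estimates. The estimate supplied by a neighbor $k$ is

$$\frac{1}{b_{kj}}\Big(S_k\theta_k-\sum_{l\in\mathcal N_k\setminus\{j\}}b_{kl}\theta_l\Big).$$

A strict two-hop neighbor of $j$ enters only through the subtracted sum, and averaging preserves that sign.

### 4.1 The Converse

Neither the proof above nor what follows uses the sparsity theorem of [2]; it is recovered as part (a) below. The conclusions of this subsection are essentially those of [4, Theorems 1, 4 and 5]. Put

$$g_k(\omega)=\frac{D_k-2M_k(1-\cos\omega)/t_s}{\phi_k(\omega)}.$$

**COROLLARY 4.2.** *Let $i\ne j$, under the hypotheses of Theorem 4.1.*

*(a) If $i$ and $j$ are at distance greater than two, then $W_{ji}\equiv0$.*

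*(b) If $(i,j)$ is a line that lies in no triangle, then $W_{ji}(1)>0$.*

*(c) If $(i,j)$ is a line and $0<\omega<\pi$, then $W_{ji}(e^{\iota\omega})$ is real if and only if $g_i(\omega)=g_j(\omega)$.*

**Proof.** Equations (5) and (7) do not involve $i$. For any $i\neq j$, the coefficient of $\theta_i$ in (5) gives

$$W_{ji}=\sigma\Big[b_{ij}\Big(\frac{S_i}{\phi_i}+\frac{\overline{S_j}}{\phi_j}\Big)-\sum_{k\in\mathcal N_i\cap\mathcal N_j}\frac{b_{kj}b_{ki}}{\phi_k}\Big], \tag{8}$$

which extends to the singular frequencies by (7). This is the formula of [4, Theorem 2].

In case (a), both terms vanish. In case (b), the sum is empty and $S_k(1)=B_k>0$. For (c), Eq. (2) gives $\operatorname{Im}S_k/\phi_k=g_k\sin\omega/t_s$, so

$$\operatorname{Im}W_{ji}=\frac{\sigma b_{ij}\sin\omega}{t_s}\,(g_i-g_j).\qquad ∎$$

A true line can thus have phase $-\pi$ at all frequencies only if it lies in a triangle and $g_i\equiv g_j$ on $(0,\pi)$. With the other parameters fixed, this identity holds for at most one value of $D_i$. This gives a precise meaning to the assertion in [1] that the converse of Theorem 4.1 fails only in pathological cases.

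### 4.2 Learning Algorithm

Algorithm 1 of [1] takes thresholds $\rho,\tau>0$ and a finite set $\Omega$ of frequencies. It first collects the pairs with $\|W_{ji}\|>\rho$, where we use the supremum norm on the unit circle. It then deletes each pair whose phase is within $\tau$ of $\pm\pi$ throughout $\Omega$.

**COROLLARY 4.3.** *Suppose $\Omega$ contains a frequency $\omega_0\in(0,\pi)$ such that $g_i(\omega_0)\neq g_j(\omega_0)$ for every line $(i,j)$. Given the exact filters, the algorithm returns $\mathcal E$ for all sufficiently small $\rho$ and $\tau$.*

**Proof.** Pairs at distance greater than two are never collected, by Corollary 4.2(a). Any collected pair at distance two is deleted, by Theorem 4.1. For each of the finitely many lines, both $W_{ji}$ and $W_{ij}$ are non-real at $\omega_0$, by Corollary 4.2(c). They are therefore nonzero there, with phase different from $\pm\pi$. So every line is collected and retained once $\rho$ and $\tau$ are small. ∎

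For a given $\omega_0$, and with the other parameters fixed, the hypothesis excludes only those damping vectors $(D_1,\dots,D_N)$ that lie on one of $|\mathcal E|$ hyperplanes.

## 5. EXAMPLES

Both examples have unit susceptances and identical inertia and damping at all buses, so that $S_k=S$ for every $k$.

**A four-bus loop.** Take the cycle $1,2,3,4$ with $\phi_k\equiv1$, and let $j=1$. Equation (5) reads

$$\varepsilon/\sigma=\overline S p_1-p_2-p_4=(|S|^2+2)\,\theta_1-2\operatorname{Re}S\,(\theta_2+\theta_4)+2\theta_3.$$

The spurious pair has $W_{13}=-2/(|S|^2+2)<0$ at every frequency. At $\omega=0$ we have $S=2$, so $W_{13}=-1/3$ and $W_{12}=W_{14}=2/3$.

**A triangle on which the converse fails.** Take $\phi_1=\phi_2\equiv1$ and $\phi_3\equiv\delta$. By (8),

$$W_{12}=\sigma\,(2\operatorname{Re}S-1/\delta).$$

Since $S$ is bounded on the unit circle, this is negative at every frequency when $\delta$ is small, although $(1,2)$ is a line. Some exception in the converse is therefore unavoidable.

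## 6. CONCLUSIONS

The phase theorem of [1] follows from two orthogonality relations: the Wiener error is orthogonal to the other angles, and the disturbances are orthogonal to one another. Together they give the expansion (5). Its coefficients yield the sign at strict two-hop neighbors, the vanishing of the filter at greater distances, and the condition under which pruning recovers the grid exactly.
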